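# The Limits of Heavy Hitter Oracles in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2020) showed that a heavy hitter oracle reduces the streaming space of the $\ell_p$-norm, $p>2$, to its square root. We determine how much an error-free oracle of this kind can save for other norms, ignoring polylogarithmic factors.

For symmetric norms the limit is the *cube* root. A symmetric norm that needs $S$ bits without an oracle needs $S^{1/3}$ bits with an $\ell_p$ heavy hitter oracle, for every fixed finite $p$ and every threshold. For each $p>2$ an explicit norm attains this bound. With a constant number $r$ of oracles, the optimal exponent is $1/(2r+1)$.

For $(k,p)$-cascaded norms of $n\times d$ matrices with $k\ge p\ge2$, we find the space complexity at every threshold. The bound of Jiang et al. is optimal for their type of oracle when $d\ge n^{p/k}$ or $k=p$, and we improve it otherwise. An oracle that also accounts for row norms gives a full quadratic saving.

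Finally, we construct an unconditional, non-symmetric norm whose one-pass space drops from nearly linear to polylogarithmic, provided the oracle may be queried at any index.

## 1 Introduction

Norm estimation is a basic task in the data stream model. A vector $x\in\mathbb Z^n$ starts at zero and receives updates $x_i\leftarrow x_i+w$. An algorithm reads the updates in small memory and then approximates $\|x\|$. Many norms require polynomial memory. For example, the $\ell_p$-norm with $p>2$ needs $\widetilde\Theta(n^{1-2/p})$ bits (Bar-Yossef et al., 2004; Andoni et al., 2011), because one large coordinate can hide among many small ones.

Hsu et al. (2019) proposed predicting the large coordinates with a learned *heavy hitter oracle*. Jiang et al. (2020) applied this idea to norms. Their oracle, which we call the $(p,T)$-oracle, tells whether $|x_i|^p\ge\|x\|_p^p/T$ at the end of the stream. With $T=\sqrt n$ they estimate $\|x\|_p$ in $\widetilde O(n^{1/2-1/p})$ bits, and they give a matching lower bound. For cascaded norms they obtain a smaller saving, with no lower bound. Nagawanshi et al. (2026) extended these algorithms to time-decay models with the same exponents. Cohen et al. (2020) studied predictions of the frequencies themselves.

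The quadratic saving has a simple explanation: the oracle cuts the range of magnitudes into two parts, and each part is handled separately. This suggests that no norm can do better, and leads to our question:

*What is the largest saving that a heavy hitter oracle can give for estimating a norm?*

We study three classes of norms.

- Symmetric norms are invariant under permutations and sign changes of the coordinates. They include the $\ell_p$, top-$k$ and Orlicz norms. Błasiok et al. (2017) characterized their space complexity without an oracle.
- The $(k,p)$-cascaded norm of an $n\times d$ matrix with rows $x_i$ is $\|x\|_{k,p}=(\sum_i\|x_i\|_p^k)^{1/k}$. For $k\ge p\ge2$ it needs $\widetilde\Theta(n^{1-2/k}d^{1-2/p})$ bits without an oracle (Jayram & Woodruff, 2009).
- Unconditional norms need only be invariant under sign changes.

| Problem | Previous Result | This work |
|---|---|---|
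| Every symmetric norm, $r$ oracles | $\widetilde\Theta(\kappa^{1/2})$ for $\ell_p$ and $r=1$ | $\Omega(\kappa^{1/(2r+1)})$, Theorem 6 |
| An explicit symmetric norm, $r$ oracles | $\widetilde\Theta(\kappa)$ without an oracle | $\widetilde O(\kappa^{1/(2r+1)})$, Theorem 8 |
| Cascaded, best $T$, $d\ge n^{p/k}$ | $\widetilde O(n^{1-1/k-p/(2k)}d^{1/2-1/p})$ | matching lower bound, Corollary 11 |
| Cascaded, best $T$, $d<n^{p/k}$ | as above | $\widetilde\Theta((nd)^{(k-2)/(k+p)})$, Corollary 11 |
| Cascaded, best row-aware oracle | none | $\widetilde\Theta(n^{1/2-1/k}d^{1/2-1/p})$, Theorem 12 |
| An explicit unconditional norm, queries at any index | none | from $\Omega(n/\log^2n)$ to $\widetilde O(1)$, Theorem 14 |

Table 1: Space bounds for constant accuracy and error-free oracles. Up to polylogarithmic factors, $\kappa$ is the space without an oracle. The previous bounds with an oracle are from Jiang et al. (2020).

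**Our Results** Table 1 lists our bounds.

*Symmetric Norms:* The two-part explanation overlooks that the cut-off $\|x\|_p/T^{1/p}$ moves with the input. Suppose the small coordinates of a hard instance lie just above the cut-off. For a suitable norm, any coordinate large enough to matter pushes the cut-off past them, and the oracle then filters them out. One oracle can therefore separate *three* ranges of magnitudes: above, at, and below the cut-off. We build a norm whose difficulty is spread evenly over these ranges. Its space falls from $n^{1-2/p}$ to $n^{(1-2/p)/3}$.

We also prove that no symmetric norm does better. The main difficulty is again the moving cut-off, which can reveal the answer. We hold it in place by adding decoy coordinates, scaled so that their own labels reveal nothing.

*Cascaded Norms:* One algorithm and one family of hard instances give matching bounds for every $T$. The $(p,T)$-oracle turns out to be poorly suited to this problem. For $(k,p)=(4,2)$ and $d\ge\sqrt n$, no threshold improves on the oracle-free bound $\widetilde\Theta(\sqrt n)$. If the prediction also depends on the norm of the entry's row, the space becomes $\widetilde\Theta(n^{1/4})$.

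*Unconditional Norms:* Without symmetry, the locations of the heavy hitters can tell an algorithm which few subvectors to sketch. We use Reed–Solomon codes to turn this into an exponential saving.

## 2 Preliminaries

**Notation** We write $\mathbf 1_I$ for the indicator vector of $I$, and $x_I$ for $x$ with its coordinates outside $I$ set to zero. The unit ball of $\ell_p$ is $B_p$. The notation $\widetilde O$ hides factors polynomial in $1/\epsilon$ and the logarithm of the dimension. Unconditional norms are monotone: $|x|\le|y|$ coordinatewise implies $\|x\|\le\|y\|$.

**Space Complexity** The entries and the stream length are polynomially bounded. The space $S\ge1$ is the number of bits kept between updates, and algorithms succeed with probability $2/3$.

Our upper bounds give $(1\pm\epsilon)$-approximations in one pass, with insertions and deletions. Our lower bounds hold for insertion-only streams and for $D$-approximations, meaning outputs in $[\|x\|,D\|x\|]$, for any constant $D$. Those in Sections 3 and 4 also hold for $O(1)$ passes. Implicit constants may depend on $D$, on the number $r$ of oracles, and on the exponents, all of which are fixed and finite.

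**Heavy Hitter Oracle** For $p\ge1$ and $T\ge1$, the $(p,T)$-oracle calls $i$ *heavy* if $x_i\ne0$ and $|x_i|^p\ge\|x\|_p^p/T$ for the final vector $x$. Otherwise it calls $i$ *light*. At most $T$ coordinates are heavy. All oracles are error-free. Our lower bounds allow unlimited queries, while the algorithms of Sections 3 and 4 query only the index being updated.

**Tools** For a symmetric norm and $j\le n$, consider the ratio of the norm's maximum to its median on the Euclidean unit sphere of $\mathbb R^j$. Let $\operatorname{mmc}$ be the largest such ratio.

**Lemma 1** (Błasiok et al. (2017), Theorem 1.1)**.** *Every symmetric norm can be $(1\pm\epsilon)$-approximated without an oracle, with probability $0.99$, in $\widetilde O(\operatorname{mmc}^2)$ bits.*

The next lemma is the disjointness reduction of Alon et al. (1999), applied to blocks of coordinates. Jiang et al. (2020) also repeat coordinates, in order to keep them light.

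**Lemma 2.** *Let $\|\cdot\|$ be unconditional, and let $I_1,\dots,I_g$ be disjoint sets with union $I$. Let $u\ge1$ and $t\ge2$ be integers, and let $z\ge0$ be an integer vector supported outside $I$. Consider the vectors*
$$x=z+u\sum_{i=1}^g(1+c_i)\mathbf 1_{I_i},$$
*where every $c_i\in\{0,1\}$, except that one $c_i$ may equal $t$. Suppose that*

1. *$tu\min_i\|\mathbf 1_{I_i}\|>D(2u\|\mathbf 1_I\|+\|z\|)$, and*
2. *the oracles give the same answers on all these vectors.*

*Then a $D$-approximation with $O(1)$ passes needs $\Omega(g/t^2)$ bits.*

*Proof.* In $t$-party disjointness, the players hold subsets of $[g]$. The subsets are pairwise disjoint, except possibly for one element common to all of them. Deciding whether this element exists with small constant error needs $\Omega(g/t)$ bits of communication (Gronemeier, 2009, Theorem 1.2).

The first player inserts $z+u\mathbf 1_I$. Each player then inserts $u\mathbf 1_{I_i}$ for every $i$ in their set and passes on the memory state. By Condition 2 the players can answer oracle queries themselves. By Condition 1 the estimate decides the problem. After constant repetition, the communication is $O(tS)$. $\square$

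## 3 Symmetric Norms

All proofs for this section are in Section A. Let $\phi(j)=\|\mathbf 1_{[j]}\|$, normalized so that $\phi(1)=1$, and define
$$\psi(j)=\frac{j}{\phi(j)^2},\qquad \kappa=\max_{1\le a\le b\le n}\frac{\psi(b)}{\psi(a)}.$$
The ratio $\psi(b)/\psi(a)$ measures the cost of finding $a$ large coordinates among $b$ small ones when both groups have the same norm. The following is a convenient form of the upper bound of Błasiok et al.

**Lemma 3.** *Every symmetric norm can be approximated without an oracle in $\widetilde O(\kappa)$ bits.*

**Lower Bound** Fix a $D$-approximation algorithm that uses space $S$ and the $(p_l,T_l)$-oracles for $l\in[r]$. We first show that the oracles do not help on a range where $\phi$ is nearly constant.

**Lemma 4.** *If $a\le b\le n$ and $\phi(b)\le K\phi(a)$ for a constant $K$, then $S=\Omega(b/a)$.*

They also do not help on a range that is far from all the cut-offs. Let $n'=\lfloor n/(r+2)\rfloor$ and
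$$u_j=\lceil n/\phi(j)\rceil,\qquad w_l=T_l^{-1/p_l}\max_{j\le n'}u_j\,j^{1/p_l}.$$
Each vector $u_j\mathbf 1_{[j]}$ has norm between $n$ and $2n$. The number $w_l$ is the largest cut-off that oracle $l$ applies to such a vector with $j\le n'$.

**Lemma 5.** *There is a constant $K>1$ with the following property. Let $a\le b\le n'$, and suppose that for each $l$ either $u_a\le w_l/K$ or $u_b\ge Kw_l$. Then $S=\Omega(\psi(b)/\psi(a))$.*

The interval $[1,n']$ splits into at most $2r+1$ ranges of these two kinds, which gives our main lower bound.

**Theorem 6.** *Fix $r\ge0$, $D\ge1$ and $p_1,\dots,p_r\in[1,\infty)$. For every symmetric norm and all thresholds $T_1,\dots,T_r$, a $D$-approximation with the $(p_l,T_l)$-oracles needs $\Omega(\kappa^{1/(2r+1)})$ bits.*

*If in addition $\phi(b)\ge c(b/a)^\delta\phi(a)$ for all $a\le b$ and constants $c,\delta>0$, then it needs $\Omega(\kappa^{1/(r+1)})$ bits.*

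The second statement covers $\ell_p$. It shows that a saving better than quadratic requires $\phi$ to have a plateau. Finiteness of the $p_l$ is necessary, since an oracle that names a largest coordinate makes $\ell_\infty$ trivial.

**Upper Bound** Fix $p>2$ and $r\ge1$, and put
$$R=n^{(1-2/p)/(2r+1)},\qquad T_l=n^{2l/(2r+1)},\qquad \tau_l=T_l^{-1/p}\qquad(0\le l\le r).$$
Note that $T_l^{1-2/p}=R^{2l}$. For $l\in[r]$, let $N_l$ be the norm with unit ball $\tau_lB_\infty+R^{l-1/2}B_2$. Equivalently,
$$N_l(x)\le t\iff\big\|(|x|-\tau_lt)_+\big\|_2\le R^{l-1/2}t.\tag{1}$$
Our norm is
$$\|x\|_*=\max\{\|x\|_p,N_1(x),\dots,N_r(x)\}.$$

When $N_l$ attains the maximum, it depends only on the coordinates that are heavy at threshold $T_l$. When $\|x\|_p$ exceeds every $N_l$ by a margin, (1) forces those coordinates to have unusually small $\ell_2$-norm. In both cases the following estimator is accurate in space $\widetilde O(R)$. It never overestimates, so we need not know which case holds.

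**Lemma 7.** *Let $Y$ be a symmetric norm with $Y(y)\le\|y\|_2/\sigma$ for all $y$, and let $\rho>0$. In $\widetilde O(1+\rho^2/\sigma^2)$ bits and without an oracle, one can compute $Z\ge0$ such that*
$$Y(y)-\epsilon\big(Y(y)+\|y\|_2/\rho\big)\le Z\le Y(y),$$
*with failure probability any desired positive constant.*

**Theorem 8.** *Without an oracle, $\|\cdot\|_*$ needs $\Omega(n^{1-2/p})$ bits, and $\kappa=n^{1-2/p}$. With the $(p,T_l)$-oracles for $l\in[r]$, it can be $(1\pm\epsilon)$-approximated in $\widetilde O(n^{(1-2/p)/(2r+1)})$ bits.*

For $r=1$, this is a cubic saving from the oracle of Jiang et al. with $T=n^{2/3}$.

## 4 Cascaded Norms

Let $k\ge p\ge2$. Proofs are in Section B. We write
$$\Lambda=\|x\|_{k,p},\qquad\Psi=n^{1-2/k}d^{1-2/p},\qquad Q=n^{1-p/k}.$$
A matrix norm with one subscript is taken entrywise. Hölder's inequality gives $\|x\|_2^2\le\Psi\Lambda^2$ and $\|x\|_p^p\le Q\Lambda^p$.

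For a nonzero entry, define its row's share of the norm, its own share of that row, and its *score*:
$$\alpha_i=\frac{\|x_i\|_p^k}{\Lambda^k},\qquad\beta_{ij}=\frac{|x_{ij}|^p}{\|x_i\|_p^p},\qquad s_{ij}=\alpha_i^{1-2/k}\beta_{ij}^{1-2/p}=\frac{|x_{ij}|^{p-2}\|x_i\|_p^{k-p}}{\Lambda^{k-2}}.$$

Our algorithm scales rows and entries randomly and looks for the largest scaled values, following Andoni et al. (2011) and Andoni (2017). An entry with a low score matters only if its scaling is unusually large. We can therefore discard most light entries as they arrive.

**Lemma 9.** *Let $A$ and $B$ be known, and let $\epsilon$ be sufficiently small. Suppose an oracle's heavy set $H$ satisfies $\|x_H\|_2^2\le A\Lambda^2$. Suppose also that every nonzero entry outside $H$ with $\beta_{ij}\ge\epsilon/d$ has $s_{ij}\le B$. Then $\Lambda$ can be $(1\pm O(\epsilon))$-approximated in $\widetilde O(1+A+B\Psi)$ bits.*

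**Theorem 10.** *Let $1\le T\le nd$ and $\lambda=nd/T$. With the entrywise $(p,T)$-oracle, the space complexity of $\|x\|_{k,p}$ is $\widetilde\Theta(S_H+S_L)$, where*
$$S_H=\min\{T^{1-2/k},\,Q^{2/p}T^{1-2/p}\},\qquad S_L=\min\{\Psi,\,Q\lambda^{1-2/p},\,\lambda^{(k-2)/p}\}.$$
*For $T>nd$ it is $\widetilde\Theta(\Psi)$.*

**Corollary 11.** *With the best threshold, the space is $\widetilde\Theta(n^{1-1/k-p/(2k)}d^{1/2-1/p})$ if $d\ge n^{p/k}$, and $\widetilde\Theta((nd)^{(k-2)/(k+p)})$ otherwise.*

In the second case this improves the bound of Jiang et al. by the factor $(n^{p/k}/d)^{(k-p)(p+2)/(2p(k+p))}$.

To save more, the oracle must predict something else. A *row-aware oracle* labels a nonzero entry by $G(|x_{ij}|/\Lambda,\|x_i\|_p/\Lambda)$. Here $G$ is a fixed Boolean function, nondecreasing in both arguments, and the value $1$ means heavy. Zero entries are light.

**Theorem 12.** *With the row-aware oracle that tests $s_{ij}\ge\Psi^{-1/2}$, the norm $\|x\|_{k,p}$ can be approximated in $\widetilde O(n^{1/2-1/k}d^{1/2-1/p})$ bits. With any row-aware oracle, $\Omega(n^{1/2-1/k}d^{1/2-1/p})$ bits are necessary.*

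## 5 Unconditional Norms

We now show that the cube-root limit fails without symmetry. Proofs are in Section C.

Fix an integer $D\ge1$, let $C=36D^2$, and let $\gamma>0$ be sufficiently small in terms of $D$. Take a large prime $q$ and a prime $m=\Theta(\log q)$ with $\gamma m\ge\log_2q$.

For $b\in\mathbb F_q$, let $J_b\subset\mathbb F_m^2$ be the graph of the polynomial whose coefficients are the binary digits of $b$. Then $|J_b|=m$, and $|J_b\cap J_{b'}|\le\gamma m$ for $b\ne b'$. This is the design of Nisan & Wigderson (1994).

Our coordinates are $\mathbb F_q\times\mathbb F_m^2$, so $n=qm^2$. A word $y:\mathbb F_q\to\mathbb F_q$ defines the set $F_y=\bigcup_a\{a\}\times J_{y(a)}$ of size $M=qm$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $\ell=\lfloor\gamma q\rfloor$, and define
$$\|x\|_\diamond=\max\Big\{\frac{\sqrt M}{3D}\|x\|_2,\ \max_{P\in\mathcal P}\|x_{F_P}\|_1\Big\}.$$
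A polynomial $P$ matters only if $F_P$ contains many heavy hitters. The list decoding method of Sudan (1997) finds all such polynomials.

**Lemma 13.** *If $|H|\le CM$, then the list $\mathcal L=\{P\in\mathcal P:|F_P\cap H|>M/C\}$ has size $O(1)$. Given membership queries to $H$, any value of the $j$-th polynomial in $\mathcal L$ can be computed in $\operatorname{polylog}(n)$ space.*

**Theorem 14.** *Without an oracle, a one-pass $D$-approximation of $\|\cdot\|_\diamond$ needs $\Omega(n/\log^2n)$ bits. With a $(2,CM)$-oracle that may be queried at any index, a $(1\pm\epsilon)$-approximation takes $\operatorname{poly}(\epsilon^{-1}\log n)$ bits, including working memory.*

This algorithm makes many queries per update, and we do not claim an efficient update time. We leave open whether such a separation holds when only the updated index may be queried.

## A Omitted Proofs in Section 3

*Proof of Lemma 3.* Let $y$ be a Euclidean unit vector in $\mathbb R^j$, sorted by decreasing magnitude. Its coordinates in positions $[2^h,2^{h+1})$ have magnitude at most $2^{-h/2}$. This block therefore has norm at most $\psi(2^h)^{-1/2}\le\sqrt{\kappa/\psi(j)}$. Summing over $h$ gives $\|y\|\le(1+\log_2n)\sqrt{\kappa/\psi(j)}$.

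With probability more than $1/2$, a random unit vector has at least $j/2$ coordinates of magnitude $\Omega(j^{-1/2})$. Since $\phi(\lceil j/2\rceil)\ge\phi(j)/2$, the median of the norm is $\Omega(\psi(j)^{-1/2})$. Hence $\operatorname{mmc}=O(\sqrt\kappa\log n)$, and Lemma 1 applies. $\square$

*Proof of Lemma 4.* Use Lemma 2 with $g\le b/a$ blocks of size $a$, with $z=0$ and $u=1$, and with $t=\lceil2DK\rceil+1$. Condition 1 holds because $\phi(ga)\le K\phi(a)$.

Every vector in the family has the same $ga$ nonzero coordinates, with values in $[1,t+1]$. Let $E\ge2$ be an integer constant with $E\ge(t+1)^{p_l}$ for all $l$. Oracle $l$ calls the whole support heavy if $ga\le T_l/E$, and light if $ga>ET_l$. So Condition 2 holds unless $ga\in(T_l/E,ET_l]$ for some $l$.

Let $g_0=\lfloor b/(aE^{2r})\rfloor$. If $g_0=0$, the claim is trivial. Otherwise, each oracle excludes at most one of the $r+1$ values $g=g_0E^{2h}$, $0\le h\le r$. A remaining value gives $S=\Omega(g)=\Omega(b/a)$. $\square$

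*Proof of Lemma 5.* Set
$$K_0=D(2r+7),\qquad K_1=K_0+2,\qquad E=\lceil K_1\rceil+2.$$
Choose $K>\max\{E^{r^2}K_1,\,2E+r\}$. Let $g=\lfloor b/a\rfloor$ and $t=\lceil K_0u_a/u_b\rceil$.

**The instance.** Take disjoint blocks $I_0,I_1,\dots,I_g$ of size $a$. With $c$ as in Lemma 2, put
$$y=u_a\mathbf 1_{I_0}+u_b\sum_{i=1}^g(1+c_i)\mathbf 1_{I_i}.$$
Let $j_l$ attain the maximum in the definition of $w_l$. The decoy vector $v$ consists of $r$ further disjoint blocks, of which the $l$-th has size $j_l$ and value $u_{j_l}$. In total we use at most $(r+2)n'\le n$ coordinates.

The input is $x=\alpha y+v$, for a value $\alpha\in\{1,E,\dots,E^{r^2}\}$ chosen below. This is the family of Lemma 2 with $u=\alpha u_b$ and $z=\alpha u_a\mathbf 1_{I_0}+v$. Condition 1 holds because
$$tu\phi(a)\ge\alpha K_0n,\qquad 2u\|\mathbf 1_I\|+\|z\|\le\alpha(2r+6)n.$$

**The cut-offs.** The nonzero entries of $y$ lie in $[u_b,K_1u_a]$. Let $y^0$ be the vector $y$ for $c=0$, and let $\sigma_l=\|y^0\|_{p_l}$. We always have $y^0\le y\le2y^0+K_1u_a\mathbf 1_{I_i}$ for some $i$. The block $I_0$ ensures that $u_aa^{1/p_l}\le\sigma_l$. Therefore
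$$\sigma_l\le\|y\|_{p_l}\le E\sigma_l.\tag{2}$$
Also, $\sigma_l\le u_aa^{1/p_l}+u_bb^{1/p_l}\le2w_lT_l^{1/p_l}$. Each decoy block has $\ell_{p_l}$-norm at most $w_lT_l^{1/p_l}$, with equality for the $l$-th. Thus the cut-off $\theta_l=\|x\|_{p_l}/T_l^{1/p_l}$ satisfies
$$w_l\le\theta_l\le\alpha(2E+r)w_l.$$

**Labels on the support of $y$.** If $u_a\le w_l/K$, these entries of $x$ are at most $\alpha K_1w_l/K<w_l$, so they are always light. If $u_b\ge Kw_l$, they are at least $\alpha Kw_l\ge\theta_l$, so they are always heavy.

**Labels on the decoy.** A decoy entry of value $\zeta$ is heavy for oracle $l$ exactly when
$$(\alpha\|y\|_{p_l})^{p_l}\le T_l\zeta^{p_l}-\|v\|_{p_l}^{p_l}.$$
The right side depends on neither $c$ nor $\alpha$. By (2), the label can depend on $c$ only if the right side lies in $[(\alpha\sigma_l)^{p_l},(E\alpha\sigma_l)^{p_l})$. These intervals are disjoint for the $r^2+1$ candidates $\alpha$. There are at most $r^2$ pairs $(\zeta,l)$, so some $\alpha$ makes every decoy label independent of $c$.

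Zero entries are always light, so Condition 2 holds. Since $u_j=\Theta(n/\phi(j))$, we obtain $S=\Omega(g/t^2)=\Omega(\psi(b)/\psi(a))$. $\square$

*Proof of Theorem 6.* We may assume $n'\ge1$. Let $K$ be as in Lemma 5. Call $j\le n'$ *above* oracle $l$ if $u_j\ge Kw_l$, *below* it if $u_j\le w_l/K$, and *near* it otherwise. Since $u_j$ is nonincreasing, each of these $r$ statuses changes at most twice as $j$ grows. Hence $[n']$ splits into at most $2r+1$ maximal intervals on which all statuses are constant.

Let $a\le b$ lie in one interval. If the interval is near some oracle, then $\phi(b)\le2K^2\phi(a)$, and Lemma 4 gives $\psi(b)/\psi(a)\le b/a=O(S)$. Otherwise, Lemma 5 gives $\psi(b)/\psi(a)=O(S)$.

For all $j\le j'$ we have $\psi(j')\le(j'/j)\psi(j)$. So $\psi$ grows by only a constant factor between consecutive intervals, and within $[n',n]$. Multiplying these bounds gives $\kappa=O(S^{2r+1})$.

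Under the additional assumption, $\phi(b)\le2K^2\phi(a)$ forces $b/a=O(1)$. Intervals near an oracle then contribute only a constant factor. There are at most $r+1$ other intervals, because the set of oracles they are below strictly grows from one to the next. Hence $\kappa=O(S^{r+1})$. $\square$

*Proof of Lemma 7.* On the Euclidean unit sphere, the symmetric norm $Y'=Y+\|\cdot\|_2/\rho$ lies between $1/\rho$ and $1/\rho+1/\sigma$. Its $\operatorname{mmc}$ is therefore at most $1+\rho/\sigma$. By Lemma 1, after rescaling and constant repetition, we can compute
$$Z_1\in[(1-\epsilon/2)Y'(y),\,Y'(y)],\qquad Z_2\in[\|y\|_2,\,(1+\epsilon/2)\|y\|_2].$$
Output $\max\{0,Z_1-Z_2/\rho\}$. $\square$

*Proof of Theorem 8.* By (1), $N_l(x)\le\|x\|_2/R^{l-1/2}$ and $N_l(x)\le\|x\|_\infty/\tau_l$. The first bound gives $\|x\|_p\le\|x\|_*\le\|x\|_2$, so $\psi(1)=1$ and $1\le\psi\le n^{1-2/p}$. The second gives $\phi(n)=n^{1/p}$. Thus $\kappa=n^{1-2/p}$, and the lower bound is Theorem 6 with $r=0$.

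For the algorithm, let $L=\|x\|_p$, and let $H_l$ be the heavy set at threshold $T_l$. Put $H_0=\emptyset$ and $H_{r+1}=[n]$. The sets $C_l=H_{l+1}\setminus H_l$, $0\le l\le r$, partition $[n]$, and entries in $C_l$ have magnitude at most $\tau_lL$.

For $t\ge L$, coordinates outside $H_l$ contribute nothing to (1). Hence
$$\|x\|_*=\max\{L,N\},\qquad\text{where } N=\max_{l\in[r]}N_l(x_{H_l}).$$

For $0\le l\le r$, define the symmetric norm
$$Y_l(y)=\max\{\langle w,y\rangle:\ \|w\|_{p/(p-1)}\le1,\ \|w\|_2\le\epsilon^{-p/2}R^{-l}\}.$$
By Hölder's inequality, $Y_l(y)\le\|y\|_p$. Suppose $y=x_{C_l}$ has $\|y\|_p\ge\epsilon L$. Then $w=\operatorname{sign}(y)|y|^{p-1}/\|y\|_p^{p-1}$ is feasible, because
$$\|w\|_2^2\le(\|y\|_\infty/\|y\|_p)^{p-2}\le(\tau_l/\epsilon)^{p-2}\le\epsilon^{-p}R^{-2l},$$
and it gives $Y_l(y)=\|y\|_p$. So in every case
$$\|x_{C_l}\|_p-\epsilon L\le Y_l(x_{C_l})\le\|x_{C_l}\|_p.\tag{3}$$

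The algorithm uses the oracles to route each update to $2r+1$ instances of Lemma 7.

- For $l\in[r]$, it computes an estimate $\widehat N_l$ of $N_l(x_{H_l})$, with $\sigma=R^{l-1/2}$ and $\rho=R^l$.
- For $0\le l\le r$, it computes an estimate $\widehat Y_l$ of $Y_l(x_{C_l})$, with $\sigma=\epsilon^{p/2}R^l$ and $\rho=R^{l+1/2}/\epsilon$.

Each instance uses $\widetilde O(R)$ bits, and we may assume that all succeed. The output is
$$Z=\max\Big\{\max_l\widehat N_l,\ \Big(\sum_l\widehat Y_l^p\Big)^{1/p}\Big\}\le\|x\|_*.$$

Suppose first that $N>(1-\epsilon)L$. Since $|H_l|\le T_l$, we have $\|x_{H_l}\|_2\le T_l^{1/2-1/p}L=R^lL$. Therefore $Z\ge N-\epsilon(N+L)\ge(1-3\epsilon)\|x\|_*$.

Suppose instead that $N\le t:=(1-\epsilon)L$, so that $\|x\|_*=L$. Every $i\in H_l$ has $|x_i|-\tau_lt\ge\epsilon|x_i|$. By (1),
$$\|x_{H_l}\|_2\le R^{l-1/2}L/\epsilon\qquad(l\in[r]).$$
This also holds for $l=r+1$, since $\|x\|_2\le n^{1/2-1/p}L=R^{r+1/2}L$. Thus $\|x_{C_l}\|_2\le R^{l+1/2}L/\epsilon$ for every $l$. Lemma 7 and (3) give $\widehat Y_l\ge\|x_{C_l}\|_p-3\epsilon L$, and so $Z\ge(1-3(r+1)\epsilon)L$. Rescaling $\epsilon$ completes the proof. $\square$

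## B Omitted Proofs in Section 4

*Proof of Lemma 9.* Assume $x\ne0$. We run an odd number $\Theta(\epsilon^{-2})$ of independent trials. A trial uses independent exponential variables $U_i$ and $V_{ijh}$ of rate $1$, where $h$ takes an odd number $\Theta(\epsilon^{-2}\log(nd/\epsilon))$ of values.

Call $(i,j,h)$ *kept* if $(i,j)\in H$ or $U_i^{1-2/k}V_{ijh}^{1-2/p}\le B$. Let $z_{ijh}=x_{ij}U_i^{-1/k}V_{ijh}^{-1/p}$ for kept triples, and $z_{ijh}=0$ otherwise. Define
$$\Phi(z)=\max_i\operatorname*{median}_h\max_j|z_{ijh}|.$$

**Accuracy.** For a fixed vector $y$, the variable $\max_j|y_j|V_{ijh}^{-1/p}$ is distributed as $\|y\|_pE^{-1/p}$, where $E$ is exponential. The median of $E$ is $\mu=\ln2<1$.

Obtain $x'$ from $x$ by deleting the entries with $\beta_{ij}<\epsilon/d$. Then $\|x'_i\|_p\ge(1-\epsilon)\|x_i\|_p$. By a Chernoff bound, with probability $0.99$ the following holds in every trial, for every $i$ and both $y\in\{x_i,x'_i\}$:
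$$\operatorname*{median}_h\max_j|y_j|V_{ijh}^{-1/p}=(1\pm\epsilon)\mu^{-1/p}\|y\|_p.$$
Let $W=\max_i\|x_i\|_pU_i^{-1/k}$. Then $\Phi(z)\le(1+\epsilon)\mu^{-1/p}W$.

Now suppose $W\ge\Lambda$, and let row $i$ attain $W$. Then $U_i\le\alpha_i$. For more than half of the $h$, some $j$ satisfies
$$|x'_{ij}|V_{ijh}^{-1/p}\ge(1-\epsilon)^2\mu^{-1/p}\|x_i\|_p\ge\|x_i\|_p.$$
Such a triple has $V_{ijh}\le\beta_{ij}$, so $U_i^{1-2/k}V_{ijh}^{1-2/p}\le s_{ij}$. By hypothesis it is kept. Hence $\Phi(z)\ge(1-\epsilon)^2\mu^{-1/p}W$ whenever $W\ge\Lambda$.

The variable $W$ is distributed as $\Lambda E^{-1/k}$. With probability $0.99$, its median over the trials is $(1\pm\epsilon)\mu^{-1/k}\Lambda$, which is at least $\Lambda$. The median of $\Phi(z)$ is then $(1\pm O(\epsilon))\mu^{-1/p-1/k}\Lambda$.

**Space.** With probability $0.99$, all the exponentials are at least some $\eta=1/\operatorname{poly}(nd/\epsilon)$. For $0\le\nu\le1$ we have $\mathbb E[E^{-\nu}\mathbf 1_{E\ge\eta}]=O(\log(1/\eta))$. A triple with $(i,j)\notin H$ satisfies $z_{ijh}^2\le Bx_{ij}^2/(U_iV_{ijh})$. By Markov's inequality, with probability $0.98$ every trial has
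$$\|z\|_2^2\le\widetilde O(\|x_H\|_2^2+B\|x\|_2^2)\le\widetilde O(A+B\Psi)\Lambda^2.$$

CountSketch with $\widetilde O(w)$ counters recovers all coordinates of $z$ to within $\|z\|_2/\sqrt w$ with high probability (Charikar et al., 2004). Taking $w=\widetilde O(1+A+B\Psi)$ makes this error at most $\epsilon\Lambda$. The function $\Phi$ is $1$-Lipschitz in $\ell_\infty$, so this suffices.

Finally, the scalings can be rounded to $O(\log(nd/\epsilon))$ bits. For fixed $x$ and $H$ the sketch is a sum over entries, so it can be computed in the same space by reading the random variables once, row by row. As in Indyk (2006), the generator of Nisan (1992) then supplies these variables with logarithmic overhead. $\square$

**The grid instance** Both lower bounds use Lemma 2 with $z=0$ and $u=1$. The blocks are $a\times b$ submatrices arranged in a $g_1\times g_2$ grid, and $t=\lceil2Dg_1^{1/k}g_2^{1/p}\rceil+1$. Condition 1 holds. Whenever Condition 2 also holds, we get
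$$S=\Omega(g_1^{1-2/k}g_2^{1-2/p}).\tag{4}$$
The *small* grid has $a=b=1$. The *full* grid has $a=\lfloor n/g_1\rfloor$ and $b=\lfloor d/g_2\rfloor$, so it covers at least half of the rows and half of the columns. Below, $c>0$ is a sufficiently small constant.

*Proof of Theorem 10.* We begin with the upper bound. Since $|H|\le T$, Hölder's inequality gives
$$\|x_H\|_2^2\le\min\{T^{1-2/k}\|x\|_k^2,\ T^{1-2/p}\|x\|_p^2\}\le S_H\Lambda^2.$$
A light entry has $|x_{ij}|^p\le Q\Lambda^p/T$. If also $\beta_{ij}\ge\epsilon/d$, then $\|x_i\|_p\le\min\{\Lambda,(d/\epsilon)^{1/p}|x_{ij}|\}$. Therefore
$$s_{ij}\le B:=\min\big\{1,\ (Q/T)^{1-2/p},\ (d/\epsilon)^{(k-p)/p}(Q/T)^{(k-2)/p}\big\}.$$
Multiplying the three terms by $\Psi$ gives the three terms of $S_L$, the last with an extra factor $\epsilon^{-(k-p)/p}$. Lemma 9 now applies.

Next we show $S=\Omega(S_H)$. We may assume $cT\ge1$. Use the small grid with
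$$g_1=\lfloor\min\{n,cT\}\rfloor,\qquad g_2=\lfloor cT/g_1\rfloor\le d.$$
Since $k\ge p$, we have $t^p=O(g_1g_2)$, so $\|x\|_p^p=O(g_1g_2)\le T$. The whole support is therefore always heavy. The bound (4) is $\Omega(T^{1-2/k})$ if $g_1<n$, and $\Omega(Q^{2/p}T^{1-2/p})$ if $g_1=n$.

To show $S=\Omega(S_L)$, we may assume $c\lambda\ge1$. Use the full grid with
$$g_1=\lfloor\min\{n,(c\lambda)^{k/p}\}\rfloor,\qquad g_2=\lfloor\min\{d,c\lambda/g_1^{p/k}\}\rfloor.$$
Then $(t+1)^p=O(c\lambda)<\lambda/4\le\|x\|_p^p/T$, so all entries are always light. If $g_1<n$, the bound (4) is $\Omega(\lambda^{(k-2)/p})$. If $g_1=n$ and $g_2<d$, it is $\Omega(Q\lambda^{1-2/p})$. Otherwise it is $\Omega(\Psi)$.

For $T>nd$, the small grid chosen for $T=nd$ remains heavy and gives $\Omega(\Psi)$. Lemma 9 with $H=\emptyset$ and $B=1$ matches this. $\square$

*Proof of Corollary 11.* As $T$ grows, $S_H$ is nondecreasing and $S_L$ is nonincreasing. A threshold at which they are equal is therefore optimal up to a factor of $2$.

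If $d\ge n^{p/k}$, take $T=\sqrt{ndQ}$, which lies in $[n,dQ]$. On this interval $S_H=Q^{2/p}T^{1-2/p}$ and $S_L=Q\lambda^{1-2/p}$. At our $T$, both equal $n^{1-1/k-p/(2k)}d^{1/2-1/p}$.

Otherwise take $T=(nd)^{k/(k+p)}$, which lies in $[dQ,n]$. On this interval $S_H=T^{1-2/k}$ and $S_L=\lambda^{(k-2)/p}$. At our $T$, both equal $(nd)^{(k-2)/(k+p)}$. $\square$

*Proof of Theorem 12.* We have $\sum_{i,j}s_{ij}x_{ij}^2=\Lambda^2\sum_{i,j}\alpha_i\beta_{ij}=\Lambda^2$. The stated oracle thus satisfies Lemma 9 with $A=\Psi^{1/2}$ and $B=\Psi^{-1/2}$.

For the lower bound, let
$$\xi=(n^{-1/(2k)}d^{-1/(2p)},\ n^{-1/(2k)}),\qquad g_1=\lfloor c\sqrt n\rfloor,\qquad g_2=\lfloor\sqrt d\rfloor,$$
and suppose first that $g_1\ge1$.

If $G(\xi)=1$, use the small grid. Here $\Lambda=O(g_1^{1/k}g_2^{1/p})$. Nonzero entries are at least $1$, and their rows have norm at least $g_2^{1/p}$. For small $c$, both arguments of $G$ are at least those of $\xi$, so the support is always heavy.

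If $G(\xi)=0$, use the full grid. Here $\Lambda=\Omega(n^{1/k}d^{1/p})$. Entries are $O(g_1^{1/k}g_2^{1/p})$, and rows have norm at most $2d^{1/p}+tb^{1/p}=O(g_1^{1/k}d^{1/p})$. For small $c$, both arguments of $G$ are at most those of $\xi$, so all entries are always light.

In either case (4) gives $\Omega(\sqrt\Psi)$.

If $g_1=0$, then $n=O(1)$. We repeat the argument within a single row, with $\xi=(d^{-1/(2p)},1)$ and $g_2=\lfloor c\sqrt d\rfloor$. If this $g_2$ is also zero, the claim is trivial. $\square$

## C Omitted Proofs in Section 5

*Proof of Lemma 13.* Let $H_a=\{w:(a,w)\in H\}$ and
$$\mathcal G=\{(a,b):\ |H_a|\le4C^2m,\ \ |H_a\cap J_b|\ge m/(4C)\}.$$
Fix $P\in\mathcal L$. At most $q/(4C)$ values of $a$ fail the first condition, and they contribute at most $M/(4C)$ to $|F_P\cap H|$. The pairs $(a,P(a))$ that fail the second condition also contribute at most $M/(4C)$. So more than $q/(2C)$ of the pairs $(a,P(a))$ lie in $\mathcal G$.

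Suppose $s=32C^3$ pairs of $\mathcal G$ shared the same $a$. For small $\gamma$, inclusion–exclusion would give
$$|H_a|\ge sm/(4C)-s^2\gamma m>4C^2m,$$
a contradiction. Hence $|\mathcal G|\le32C^3q$.

Let $L=128C^4$. By counting coefficients, some nonzero polynomial $W(X,Y)$ with $\deg_XW\le q/(4C)$ and $\deg_YW\le L$ vanishes on $\mathcal G$. For $P\in\mathcal L$, the polynomial $W(X,P(X))$ has degree at most $q/(4C)+L\gamma q\le q/(2C)$. It has more roots than that, so it is zero. Thus $P$ is a root of $W\in\mathbb F_q[X][Y]$, and $|\mathcal L|\le L$.

It remains to compute the list. If $P$ has multiplicity $\mu\le L<q$, it is a simple root of $W'=\partial_Y^{\mu-1}W$. The polynomial $\partial_YW'(X,P(X))$ is nonzero and has degree less than $q$, so it is nonzero at some $a\in\mathbb F_q$. Given the triple $(\mu,a,P(a))$, Newton iteration in $\mathbb F_q[[X-a]]$ recovers $P$ in $O(\log q)$ rounds of polynomial arithmetic. We try all $Lq^2$ triples in parallel, retain the results that lie in $\mathcal L$, sort them and remove duplicates.

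Finding $W$ is linear algebra over $\mathbb F_q$, which is in uniform NC (Borodin et al., 1982; Mulmuley, 1987). So the whole map from $H$ to the value tables of $\mathcal L$ is in uniform NC. Each output bit of such a map can be computed in polylogarithmic space with random access to the input (Borodin, 1977). $\square$

*Proof of Theorem 14.* Let $H$ be the heavy set, so $|H|\le CM$. For $P\notin\mathcal L$, splitting $F_P$ into its heavy and light parts gives
$$\|x_{F_P}\|_1\le\sqrt{M/C}\,\|x\|_2+M\frac{\|x\|_2}{\sqrt{CM}}=\frac{\sqrt M}{3D}\|x\|_2.$$
The maximum defining $\|x\|_\diamond$ may therefore be restricted to $\mathcal L$. We keep an $\ell_2$-sketch of $x$ and an $\ell_1$-sketch of $x_{F_P}$ for each $P\in\mathcal L$. Each takes $\widetilde O(1)$ bits (Alon et al., 1999; Indyk, 2006). Lemma 13 determines which sketches an update affects.

**Lower Bound** The stream inserts $\mathbf 1_{F_y}$, one symbol of $y$ at a time. We compare two distributions on $y$.

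In the first, $y$ is uniform. The probability that some $P\in\mathcal P$ agrees with $y$ at $2\ell$ points is at most $q^\ell2^qq^{-2\ell}=o(1)$. Otherwise every $P$ has $|F_P\cap F_y|\le3\gamma M$, and the norm equals $M/(3D)$.

In the second, we choose $P\in\mathcal P$ uniformly. We then replace each of its values by a uniform one, independently with probability $1/2$. With probability $1-o(1)$, the norm is at least $0.4M$.

A $D$-approximation distinguishes these distributions with advantage $1/3-o(1)$. Fixing its coins gives a read-once branching program $f(y)\in\{0,1\}$ of width $2^S$ with at least this advantage. We bound the advantage by the argument of Forbes & Kelley (2018, Lemma 6.3), which builds on Haramaty et al. (2017). We include it because our alphabet is $\mathbb F_q$.

For each $i$, write $f(y)=f_i(y_{\le i})^\top f'_i(y_{>i})$. Here $f_i$ is the indicator vector of the state after $i$ symbols, and $f'_i\in\{0,1\}^{2^S}$ marks the states from which the suffix is accepted.

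Expand in the characters $\chi_\xi$ of $\mathbb F_q^q$, and call the number of nonzero entries of $\xi$ its weight. Let $s=\lfloor\ell/2\rfloor$. Let $h_i$ be the part of $f_i$ on characters of weight exactly $s$ with $\xi_i\ne0$. Grouping the characters of $f$ by the position of their $s$-th nonzero entry gives
$$f=\widehat f(0)+f_{\mathrm{low}}+\sum_{i=1}^qh_i^\top f'_i,$$
where $f_{\mathrm{low}}$ contains the weights from $1$ to $s-1$.

Under the first distribution, $f$ has mean $\widehat f(0)$. Under the second, $f_{\mathrm{low}}$ has mean zero, since the values of $P$ are $2s$-wise independent. Given $P$, the prefix and suffix of $y$ are independent, and $\mathbb E[h_i(y)\mid P]=2^{-s}h_i(P)$. By $2s$-wise independence and Parseval's identity, $\mathbb E\|h_i(P)\|_2^2\le1$. Also $\|f'_i\|_2\le2^{S/2}$.

The advantage is therefore at most $q\,2^{-s}2^{S/2}$. It follows that $S\ge2s-O(\log q)=\Omega(q)=\Omega(n/\log^2n)$. $\square$
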